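# Sharp Bounds on the Number of Authentications before a Passivity Alarm with Event-triggered Observer Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper counts the sensor authentications that an actuator attack can provoke before it fails the observer-based passivity test of Purohit and Jain. We consider observable linear agents on a strongly connected network, stable observers with gains of full column rank, and outputs with bounded derivative. The count is $O((1+E_0)^\nu)$ however long the run, where $E_0$ is the initial energy of the observers. The exponent is $1$ if no pole is common to all observers. Otherwise it is $2/s$, where $s$ is the least survival probability in a fair gambling game on the decay rates of the common poles. For every set of rates, we construct a network of two single integrators and bounded attacks that attain this exponent. The worst-case exponents are therefore exactly $1$, $2$ and the rational numbers at least $4$, and $q$ rates can give $2^q$. For scalar outputs and observers with nonzero static gain, the count is at most linear in the energy.

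## I. Introduction

Cryptographic authentication protects the measurements of a cyber-physical system, but every use consumes resources. This motivates intermittent authentication [5] and event-triggered observers [4], [9]. Purohit and Jain [10] combine such an observer with a detector for False Data Injection (FDI) at the actuators of passive agents. Their detector, related to the energy balance test of [2], raises an alarm when the observer violates the passivity inequality. In this architecture, the attacker moves the outputs and hence decides when authentications occur. It is natural to ask how many can occur without an alarm.

The minimum inter-event time of [9], [10] gives a bound proportional to the length of the run. It is also shown in [9] that transmissions stop if the output stays near a constant, but an attacked output need not do so. The conclusion of [10] argues informally that undetectable attacks die out. The system-theoretic descriptions of stealthy attacks in [8], [13] do not address this count, and we know of no earlier bound independent of the horizon.

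Several ideas behind our answer have precedents. Held signals generally cause intersample ripple [3], and sampling or quantization can expose zero-dynamics attacks [6], [7]. Exponents that double along a chain of quadratic inequalities are familiar from Sturm's error bounds [12]. The midpoint relations in our game resemble Reznick's mediated sets [11]. The proofs below do not rely on these results.

*Main Contributions:* Under assumptions (A1)–(A3) below, we bound the number of authentications by a power of the initial energy plus the accumulated violation of passivity. The exponent is explicit, and it cannot be lowered for any prescribed set of shared decay rates. It is halved, again sharply, for homogeneous networks with invertible static gain. It equals $1$ for scalar outputs with nonzero static gains. In particular, an undetectable attack causes only finitely many authentications.

*Paper Organization:* Section II gives the model and the problem. Section III proves the upper bounds, and Section IV constructs the matching attacks. Section V discusses examples, and Section VI concludes.

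### A. Notations

The Euclidean norm is $\|\cdot\|$, and $[a]_\pm=\max\{\pm a,0\}$. Agent variables without an index are stacked. We write $f\lesssim g$ or $f=O(g)$ for an inequality up to a constant, and $f\asymp g$ when it holds both ways. Constants may depend on the network, its design matrices and the minimum inter-event time. They never depend on the initial state, the attack or the horizon. Relations involving derivatives hold almost everywhere.

### B. Preliminaries

**Lemma 1.** *Fix $\tau>0$ and finitely many distinct functions $t^je^{\lambda t}$. On their span, the largest coefficient modulus, the $L^2[0,\tau]$ norm and the supremum norm on $[0,\tau]$ are equivalent.*

This holds because the functions are linearly independent on $[0,\tau]$.

**Definition 1 (The game).** Let $\mathcal A\subset(0,\infty)$ have $q\ge1$ elements, and put $\mathcal A_0=\mathcal A\cup\{0\}$. A *bet* at $a\in\mathcal A$ is a pair $a^-<a^+$ in $\mathcal A_0$ with $a^-+a^+=2a$. It moves a gambler's fortune to $a^-$ or $a^+$ with probability $1/2$ each. A *strategy* assigns to each $a\in\mathcal A$ either a bet or the instruction to stop. The gambler is ruined at $0$ and *survives* by stopping. Let $s(\mathcal A)$ be the least survival probability over all strategies and initial fortunes in $\mathcal A$. Define

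$$\nu(\mathcal A)=2/s(\mathcal A),\qquad \nu(\emptyset)=1.$$

**Lemma 2.** *Under every strategy, the expected number of bets is at most $q2^q$. Moreover,*

$$s(\mathcal A)\ge\max\{2^{1-q},\ \min\mathcal A/\max\mathcal A\}.$$

*We have $s(\mathcal A)=1$ if and only if no element of $\mathcal A$ is twice another. The range of $\nu$ is $\{1,2\}\cup(\mathbb Q\cap[4,\infty))$.*

*Proof.* The game cannot outlast $q$ consecutive losses, which gives the first claim. If the first $q-1$ tosses are wins, the gambler survives. The expected final fortune equals the initial one, so the survival probability is also at least $\min\mathcal A/\max\mathcal A$.

Ruin requires a bet $(0,2a)$, and if one exists then $s\le1/2$. Survival probabilities solve a nonsingular rational linear system, so $s$ is rational. Finally, take $\mathcal A=\{k,k+1,\dots,l\}$ with integers $l\ge2k$. Bet $(0,2k)$ at $k$, bet $(a-1,a+1)$ at $k<a<l$, and stop at $l$. This gives $s=k/l$. ∎

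## II. System Modeling and Problem Description

### A. The Agent and Attack Models

We use the normal operating mode of [10], which is in force until the first alarm. The $N\ge2$ agents obey

$$\dot x_i=A_ix_i+B_i(u_i+u_i^a),\qquad y_i=C_ix_i,\qquad u_i=-K\sum_j\ell_{ij}(\hat y_i-\hat y_j).$$

Here $x_i\in\mathbb R^m$, $u_i,y_i\in\mathbb R^p$ and $K>0$. The $\ell_{ij}\ge0$ are edge weights, and $u_i^a$ is the attack.

### B. Event-based Observer and Detector

*1) The Observer:* Let $\bar y=y(t_k)$ on $[t_k,t_{k+1})$ be the last authenticated output, with $t_0=0$. The observers are

$$\dot{\hat x}_i=M_i\hat x_i+B_iu_i+H_i\bar y_i,\qquad \hat y_i=C_i\hat x_i,\qquad M_i=A_i-H_iC_i.\tag{1}$$

With $e=\bar y-y$, an authentication takes place as soon as

$$(\gamma+dc_2)\|e\|^2=dc_1\eta+\Omega,\qquad\text{where }\ \dot\eta=-c_1\eta+c_2\|e\|^2.\tag{2}$$

The parameters satisfy $\gamma,d,c_1,\Omega>0$ and $c_2,\eta(0)\ge0$. We assume:

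- **(A1)** Each $(A_i,C_i)$ is observable, $M_i$ is Hurwitz, and $H_i$ has full column rank.
- **(A2)** The digraph is strongly connected.
- **(A3)** Along the run, $\|\dot y\|\le\sigma$.

Assumption (A3) is the one used in [10] to exclude Zeno behavior. Put $\delta=\sqrt{\Omega/(\gamma+dc_2)}$ and $\tau=\delta/\sigma$. Since $\eta\ge0$,

$$\|y(t_{k+1})-y(t_k)\|\ge\delta,\qquad t_{k+1}-t_k\ge\tau.\tag{3}$$

A *shared pole* is an eigenvalue of every $M_i$. From now on,

$$\mathcal A=\{-\operatorname{Re}\lambda:\lambda\text{ is a shared pole}\}$$

is the set of *shared rates*. The static gain of observer $i$ is $Z_i=-C_iM_i^{-1}H_i$.

*2) The Detector:* Fix positive definite $P_i$ and let $S_i=\frac12\hat x_i^TP_i\hat x_i$. The choice in [10] is $P_i=I$. The test of agent $i$ is

$$\dot S_i\le u_i^T\hat y_i.\tag{4}$$

Let $\pi$ be a positive left null vector of the Laplacian. We use the weighted storage standard in passivity-based synchronization [1]:

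$$\langle z,z'\rangle=\sum_i\pi_iz_i^TP_iz_i',\quad |z|^2=\langle z,z\rangle,\quad E=\tfrac12|\hat x|^2,\quad G=\frac K2\sum_{i,j}\pi_i\ell_{ij}\|\hat y_i-\hat y_j\|^2.$$

The weights $\pi_i\ell_{ij}$ are balanced. Hence $\sum_i\pi_iu_i=0$ and $\sum_i\pi_i(\dot S_i-u_i^T\hat y_i)=\dot E+G$. Define the *accumulated violation* and the *available energy* by

$$V(T)=\int_0^T[\dot E+G]_+\,dt,\qquad W(T)=E(0)+V(T).$$

If every agent passes (4) on $[0,T]$, then $V(T)=0$. On a balanced graph, it suffices that the stacked test of [10, Definition 2] is passed.

**Remark 1.** The rank condition in (A1) cannot be dropped. Suppose $H_iv=0$ for some $v\ne0$, and $C_iB_i$ is invertible. Starting from rest, an attacker can make $y_i$ oscillate along $v$. This causes infinitely many events while $\hat x\equiv0$.

### C. The Problem

Let $n(T)$ be the number of authentications in $(0,T]$.

- **(P1)** Bound $n(T)$ in terms of $W(T)$, uniformly in $T$ and in the attack.
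- **(P2)** Find the best exponent in this bound for each set of shared rates.

## III. Upper Bounds on the Number of Authentications

### A. A Single Holding Interval

For an interval $I$, put $D(I)=\int_I(|\dot E|+G)\,dt$. Integrating $\dot E+G$ gives

$$E(t)+\int_0^tG+\int_0^t[\dot E+G]_-=W(t).$$

Since $|\dot E|\le[\dot E+G]_++[\dot E+G]_-+G$, it follows that

$$\max_{[0,T]}E\le W(T),\qquad D([0,T])\le3W(T).\tag{5}$$

Call the network *homogeneous* if $A_i,B_i,C_i,H_i,P_i$ do not depend on $i$. Throughout this section, $\nu=\nu(\mathcal A)$. For a homogeneous network with $Z_1$ invertible, one may instead take $\nu=1/s(\mathcal A)$.

The next lemma shows that, when $D$ is small, the observers are close to the rest point selected by the held output.

**Lemma 3.** *Assume (A1) and (A2). Let $I$ have length $\tau$ and no event in its interior, and put $\chi=-M^{-1}H\bar y$. Suppose $|\hat x|\le R$ on $I$ and $D(I)\le\epsilon^2R^2$, where $R>0$ and $0<\epsilon\le1$. Then, on $I$,*

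$$|\hat x-\chi|\lesssim\epsilon^{1/\nu}R,\tag{6}$$

$$\|Z_i\bar y_i-Z_j\bar y_j\|\lesssim\epsilon R,\qquad \big||\chi|^2-|\hat x|^2\big|\lesssim\epsilon R^2.\tag{7}$$

*Proof.* By scaling and translation, take $R=1$ and $I=[0,\tau]$. By (A2), $u$ and all differences $\hat y_i-\hat y_j$ are $O(\epsilon)$ in $L^2(I)$. With $f=\hat x(0)-\chi$, equation (1) gives

$$\hat x(t)=\chi+e^{Mt}f+r(t),\qquad r(t)=\int_0^te^{M(t-t')}Bu(t')\,dt'=O(\epsilon).$$

Zero is not an eigenvalue of $M$, so Lemma 1 gives $\chi,f=O(1)$.

*Step 1: Poles that are not shared.* In $L^2(I)$,

$$Z_i\bar y_i-Z_j\bar y_j+C_ie^{M_it}f_i-C_je^{M_jt}f_j=O(\epsilon).\tag{8}$$

By Lemma 1, the constant term gives the first part of (7). Let $\lambda$ be an eigenvalue of $M_i$ but not of $M_j$, and let $f_{i,\lambda}$ be the component of $f_i$ in its generalized eigenspace. Lemma 1 gives $C_ie^{M_it}f_{i,\lambda}=O(\epsilon)$. Since $(M_i,C_i)$ is observable, $f_{i,\lambda}=O(\epsilon)$. Therefore

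$$f=\sum_{a\in\mathcal A}f^a+O(\epsilon),$$

where the real vector $f^a$ collects the components at shared poles of real part $-a$. If $\mathcal A=\emptyset$, this proves (6).

*Step 2: Expansion of the energy.* Put $g_0=\chi$ and $g_a(t)=e^{Mt}f^a$. The function $|\hat x|^2$ varies by at most $2\epsilon^2$ on $I$, so

$$\sum_{b,c\in\mathcal A_0}\langle g_b(t),g_c(t)\rangle-|\hat x(0)|^2=O(\epsilon).\tag{9}$$

All exponents in $\langle g_b,g_c\rangle$ have real part $-(b+c)$. By Lemma 1, the terms of (9) with any one real part sum to $O(\epsilon)$. Real part $0$ gives the second part of (7). Real part $-2a$, evaluated at $t=0$, gives

$$|f^a|^2\lesssim\epsilon+\sum_{\text{bets at }a}|g_{a^-}(0)|\,|g_{a^+}(0)|.$$

*Step 3: The game.* Put $h_0=1$ and $h_a=\max\{|f^a|,\sqrt\epsilon\}$. Then

$$h_a^2\lesssim\max\Big\{\epsilon,\ \max_{\text{bets at }a}h_{a^-}h_{a^+}\Big\}.$$

Define a strategy that stops at $a$ if $\epsilon$ attains this maximum, and otherwise takes a maximizing bet. For a constant $k_0\ge0$, we have, respectively,

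$$\log h_a\le k_0+\tfrac12\log\epsilon,\qquad \log h_a\le k_0+\tfrac12(\log h_{a^-}+\log h_{a^+}).$$

Iterate these inequalities along the game started at $a$. Since $\log h_0=0$ and $\log\epsilon\le0$, Lemma 2 yields

$$\log h_a\le k_0(1+q2^q)+\tfrac12s(\mathcal A)\log\epsilon.$$

Thus $f=O(\epsilon^{s(\mathcal A)/2})$, which proves (6).

*Step 4: Homogeneous networks.* Here (8), observability and the invertibility of $Z_1$ give $f_i-f_1=O(\epsilon)$ and $\bar y_i-\bar y_1=O(\epsilon)$. Hence $\hat x_i-\hat x_1=O(\epsilon)$. Also $\sum_i\pi_ir_i=0$, because $\sum_i\pi_iu_i=0$. Therefore

$$\langle\hat x,r\rangle=\sum_i\pi_i(\hat x_i-\hat x_1)^TP_1r_i=O(\epsilon^2).$$

All poles are shared, so $\sum_{a\in\mathcal A_0}g_a=\hat x-r$. The error in (9) is then $O(\epsilon^2)$. Steps 2 and 3, with $\epsilon^2$ in place of $\epsilon$, give $f=O(\epsilon^{s(\mathcal A)})$. ∎

### B. Counting the Events

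**Theorem 1.** *Under (A1)–(A3), for every attack and every $T$,*

$$n(T)\lesssim\big(1+W(T)/\delta^2\big)^\nu.$$

*In particular, if (4) holds for all agents on $[0,T]$, then $n(T)\lesssim(1+E(0)/\delta^2)^\nu$.*

*Proof.* Put $R^2=\delta^2+2W(T)$, so that $|\hat x|\le R$ on $[0,T]$. For $1\le k<n(T)$, let $I_k^-=[t_k-\tau,t_k]$ and $I_k^+=[t_k,t_k+\tau]$. By (3), these intervals lie in $[0,T]$ and have no interior events. Let $\chi^\pm$ be their rest points, and put $D_k=D(I_k^-)+D(I_k^+)$. Since $M^{-1}H$ is injective,

$$\delta\lesssim|\chi^+-\chi^-|\le|\chi^+-\hat x(t_k)|+|\hat x(t_k)-\chi^-|.\tag{10}$$

By (6), $\delta\lesssim\epsilon^{1/\nu}R$ whenever $D_k\le\epsilon^2R^2$ and $0<\epsilon\le1$. Hence

$$D_k\gtrsim R^2(\delta/R)^{2\nu}$$

if $D_k\le R^2$. The same bound holds if $D_k>R^2$, because $R\ge\delta$.

Almost every time belongs to at most two of the intervals. Thus (5) gives $\sum_kD_k\le6W(T)\le3R^2$, and $n(T)-1\lesssim(R/\delta)^{2\nu}$. ∎

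**Corollary 1.** *Suppose (A1)–(A3) hold, the system stays in normal mode, and $V(\infty)<\infty$. This includes any attack that always passes (4). Then there are finitely many authentications, and the last authenticated value $\bar y^\infty$ satisfies*

$$\limsup_{t\to\infty}\|y(t)-\bar y^\infty\|\le\sqrt{\Omega/\gamma}.$$

*Proof.* Finiteness follows from Theorem 1. By (2), $(\gamma+dc_2)\|e\|^2\le dc_1\eta+\Omega$ at all times. Hence $(\gamma+dc_2)\dot\eta\le-\gamma c_1\eta+c_2\Omega$, so $\limsup c_1\eta\le c_2\Omega/\gamma$. Substituting back gives $\limsup\|e\|^2\le\Omega/\gamma$. ∎

### C. Agents with Scalar Outputs

**Theorem 2.** *Under (A1)–(A3), suppose $p=1$ and $Z_i\ne0$ for all $i$. Then $n(T)\lesssim1+W(T)/\delta^2$, whatever the shared rates.*

*Proof.* It suffices to prove $D_k\gtrsim\delta^2$. We already know that $D_k>0$. This time put

$$R=\max\Big\{\sqrt{D_k},\ \max_{I_k^-\cup I_k^+}|\hat x|\Big\},\qquad \epsilon=\sqrt{D_k}/R.$$

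By (6) and (10), $\delta\lesssim R$. This settles the case $\epsilon\ge\epsilon_0$, for any fixed $\epsilon_0>0$.

Let $\epsilon<\epsilon_0$, with $\epsilon_0$ small. Then $|\hat x(t_k)|^2\ge(1-2\epsilon^2)R^2$, and (6) gives $|\chi^++\chi^-|\ge R$. Let $g$ be the vector with blocks $-M_i^{-1}H_i/Z_i$, normalized so that $|g|=1$. By (7), there are scalars $\beta^\pm$ with

$$\chi^\pm=\beta^\pm g+O(\epsilon R),\qquad (\beta^+)^2-(\beta^-)^2=O(\epsilon R^2).$$

For small $\epsilon_0$ we have $|\beta^++\beta^-|\ge R/2$, so $\beta^+-\beta^-=O(\epsilon R)$. Now (10) gives $\delta\lesssim\epsilon R=\sqrt{D_k}$. ∎

## IV. Attacks Attaining the Bounds

In this section, two single integrators ($A_i=0$ and $B_i=C_i=P_i=I_m$) are joined by an undirected unit edge. These agents are passive, and $M_i=-H_i$, $Z_i=I$. We take $\pi=(1,1)$ and $c_2=\eta(0)=0$, so that (2) reads $\|e\|=\delta$.

**Theorem 3.** *For every finite $\mathcal A\subset(0,\infty)$, there are $m$, $K$ and gains $H_1,H_2$ satisfying (A1), with shared rates $\mathcal A$, for which the following holds. For arbitrarily large values of $E(0)$, there is a run on an interval $[0,n]$ such that:*

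1. *the events occur at $1,\dots,n$, and $n\gtrsim(E(0)/\delta^2)^{\nu(\mathcal A)}$;*
2. *both agents pass (4) on $[0,n]$;*
3. *$\|u^a\|$, $\|\dot u^a\|$, $\|\dot y\|$ and $\|x-\hat x\|$ are $O(\delta)$.*

*If $\mathcal A\ne\emptyset$, the same holds for a homogeneous network with exponent $1/s(\mathcal A)$.*

By item 3, the constant $\sigma$ and the attacker's resources stay fixed as $E(0)$ grows. We first show that it is enough to design the held values.

### A. Realization of the Held Values

**Lemma 4.** *Let $\bar y^0,\dots,\bar y^n$ have increments $J_k=\bar y^{k+1}-\bar y^k$ of norm $\delta$. Suppose the observers, driven by $\bar y=\bar y^k$ on $[k,k+1)$, satisfy $\|\bar y-\hat x\|+\|u\|\lesssim\delta$. Then some attack satisfying item 3 produces exactly these events and held values.*

*Proof.* Put $J_{-1}=0$ and, for $t\in[0,1]$,

$$y(k+t)=\bar y^k+t\big[(1-(1-t)^2)J_k+(1-t)^2J_{k-1}\big].$$

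This curve is $C^1$, and $\dot y,\ddot y=O(\delta)$. The bracket is a convex combination, so $\|y(k+t)-\bar y^k\|\le t\delta$, with equality at $t=1$. The trigger therefore fires exactly at the integers. Take $x=y$ and $u^a=\dot y-u$. By (1), $\dot{\hat x}=O(\delta)$ and hence $\dot u=O(\delta)$. Item 3 follows. ∎

### B. Observers without Shared Poles

*Proof of Theorem 3 for $\mathcal A=\emptyset$.* Take $m=2$ and $H_j=jI$ for $j=1,2$. Choose $\lambda=(\lambda_1,\lambda_2)$ so that the solution of

$$\dot\psi_j=j(\lambda_j-\psi_j)-K(\psi_j-\psi_{3-j}),\qquad\psi_j(0)=0,$$

has $\psi_j(1)=1$. At $K=0$, $\lambda_j=1/(1-e^{-j})\in(1,2)$ and $\dot\psi_j>0$. Fix $K>0$ so small that $\lambda$ exists and both properties persist.

For points $r_k\in\mathbb R^2$, put $\Delta_k=r_{k+1}-r_k$. The held values $\bar y_j^k=r_k+\lambda_j\Delta_k$ give $\hat x_j(k+t)=r_k+\psi_j(t)\Delta_k$. If $\Delta_k\perp r_{k+1}$, then

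$$\dot S_j-u_j^T\hat y_j=-j(\lambda_j-\psi_j)(1-\psi_j)\|\Delta_k\|^2\le0.$$

The jump at time $k$ has blocks $\lambda_j\Delta_k-(\lambda_j-1)\Delta_{k-1}$.

Start with $\Delta_0=0$. Suppose $\|\Delta_{k-1}\|\le2\delta/\|\lambda\|$ and $\|r_k\|\ge2\delta$. The admissible $\Delta_k$ form a circle through $0$ and $-r_k$. Since $0<\lambda_j-1<\lambda_j/2$, the jump has norm at most $\delta$ at the first point and at least $\delta$ at the second. Some admissible $\Delta_k$ therefore gives norm exactly $\delta$, and it satisfies $\|\Delta_k\|\le2\delta/\|\lambda\|$.

Each step lowers $\|r_k\|^2$ by $\|\Delta_k\|^2\le4\delta^2$. For large $\|r_0\|$, the construction thus lasts $\gtrsim\|r_0\|^2/\delta^2$ steps. Lemma 4 completes the proof. ∎

### C. Building Blocks

Now let $\mathcal A\ne\emptyset$, write $s=s(\mathcal A)$, and fix any $K>0$. We construct motions whose energy ripples cancel according to an optimal strategy in the game.

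Let $\Pi$ be an orthogonal projector and $\Sigma=I-2\Pi$. We make the second agent the mirror image of the first:

$$H_2=\Sigma H_1\Sigma,\qquad\hat x_1=z,\qquad\hat x_2=\Sigma z,\qquad\bar y_2=\Sigma\bar y_1.$$

Then $u_1=-2K\Pi z$. Both observers and both tests reduce to

$$\dot z=-Fz+H_1\bar y_1,\quad F=H_1+2K\Pi,\qquad \frac{d}{dt}\|z\|^2+4K\|\Pi z\|^2\le0.\tag{11}$$

The matrices $H_1$ and $\Pi$ will be block diagonal, and complex blocks are regarded as real ones of twice the dimension. For $t\in[0,1]$, define

$$\Lambda_a=\frac1{1-e^{-a}},\qquad\phi_a(t)=\Lambda_a(1-e^{-at}),\qquad Q_{ab}=\phi_a\phi_b-\tfrac12(\phi_a+\phi_b).$$

Suppose that, in a block, $Fv=av$, $Fw=bw$ and $\Pi(v+w)=0$. For a scalar $\mu$, the continuous motion

$$z(k+t)=\mu^k\big[v+w+(\mu-1)(\phi_a(t)v+\phi_b(t)w)\big]\tag{12}$$

solves the differential equation in (11) with held values

$$\bar y_1^k=\mu^k\big[v+w+(\mu-1)H_1^{-1}(a\Lambda_av+b\Lambda_bw)\big].\tag{13}$$

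If $|\mu|=1$, then $2\operatorname{Re}(\mu-1)=-|\mu-1|^2$. The *ripple* $\|z(k+t)\|^2-\|z(k)\|^2$ then equals

$$|\mu-1|^2\big[\|v\|^2Q_{aa}+\|w\|^2Q_{bb}+2\operatorname{Re}(v^*w)Q_{ab}\big]-2\operatorname{Im}\mu\,\operatorname{Im}(v^*w)(\phi_b-\phi_a).\tag{14}$$

We use three kinds of blocks.

*1) Cross block $(a,b)$.* In $\mathbb R^2$, let $\Pi=0$. Let $H_1$ have eigenvalues $a,b$, with eigenvectors $v,w$ at angle $2\pi/3$, and take $\mu=-1$. For any $\alpha,\beta\ge0$, the choice $4\|v\|^2=\alpha$, $4\|w\|^2=\beta$ gives the ripple

$$\alpha Q_{aa}+\beta Q_{bb}-\sqrt{\alpha\beta}\,Q_{ab}.$$

*2) Rotor $(a,b)$.* In $\mathbb C^3$, take $v=(1,1+\mathrm i,-1)^T$, $w=(0,1,1)^T$ and $\mu=e^{\mathrm i\theta}$. Since $v^*w=-\mathrm i$, the ripple is

$$2\sin\theta\,(\phi_b-\phi_a)+|\mu-1|^2(4Q_{aa}+2Q_{bb}).$$

An *ordinary* rotor has $\Pi=0$ and $H_1=aI+(b-a)w\,(1,0,1)$, with spectrum $\{a,b\}$.

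A *coupled* rotor has $b=2a$, $\Pi=e_3e_3^T$ and $H_1=aI+\mathcal N$. With $f=aw-2Ke_3$, the map $\mathcal N$ is defined on the basis $v,w,e_3$ by

$$\mathcal Nv=2Ke_3,\qquad\mathcal Nw=f,\qquad\mathcal Ne_3=\frac a{2K}f.$$

Then $Fv=av$, $Fw=2aw$ and $\Pi(v+w)=0$. Since $\mathcal Nf=0$, we have $\mathcal N^3=0$, so $H_1$ has spectrum $\{a\}$. The rate $2a$ comes from the coupling alone. In this block, $\|\Pi z\|=O(|\theta|)$.

*3) Filler $a$.* In $\mathbb R^3$, let $\Pi=0$ and $H_1=aI$. For $r>0$ and unit vectors $\omega_k$ with $\omega_{k+1}\perp\omega_k$, take

$$z(k+t)=r\big[(1-\phi_a)\omega_k+\phi_a\omega_{k+1}\big],\qquad\bar y_1^k=r\big[(1-\Lambda_a)\omega_k+\Lambda_a\omega_{k+1}\big].\tag{15}$$

The ripple is $2r^2Q_{aa}$, whichever vectors $\omega_k$ are used.

### D. Cancellation of the Ripples

**Lemma 5.** *There is a fixed list of blocks, including a rotor, for which $H_1$ has spectrum $\mathcal A$ and the following holds. For all small $\epsilon>0$, the amplitudes and angles can be chosen so that*

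$$\frac d{dt}\|z\|^2=O(\epsilon^2),\qquad\|\Pi z\|=O(\epsilon).$$

*The rotor angles are $O(\epsilon^s)$. Cross blocks and fillers have amplitude $O(\epsilon^{s/2})$, and some filler has $r\asymp\epsilon^{s/2}$.*

*Proof.* Fix a strategy attaining $s$, and let $s_a$ be its survival probability from $a$. Thus $s_0=0$ and $\min_{a\in\mathcal A}s_a=s$. For a large constant $\Gamma$, put

$$X_a=\Gamma^{a^2}\epsilon^{s_a},\qquad a\in\mathcal A_0.$$

Where the strategy bets, $2s_a=s_{a^-}+s_{a^+}$, so

$$X_a^2=\Gamma^{-2(a-a^-)^2}X_{a^-}X_{a^+}.\tag{16}$$

For each $a\in\mathcal A$, we introduce blocks that cancel $X_aQ_{aa}$. We use the identity

$$Q_{aa}=-\coth(a/2)(\phi_{2a}-\phi_a).$$

*The strategy stops at $a$.* Use a coupled rotor $(a,2a)$ with $2\sin\theta=X_a\coth(a/2)$. Its first ripple term is $-X_aQ_{aa}$. Since $s_a=1$, we have $\theta=O(\epsilon)$.

*The strategy bets $(0,2a)$.* Use an ordinary rotor $(a,2a)$ with the same formula for $\theta$.

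*The strategy bets $(a^-,a^+)$ with $a^->0$.* Put $\kappa=\Lambda_a^2/(\Lambda_{a^-}\Lambda_{a^+})$. The function $Q_{aa}-\kappa Q_{a^-a^+}$ has no term $e^{-2at}$ and vanishes at $t=0,1$. It is therefore a linear combination of $\phi_{a^-}-\phi_a$ and $\phi_{a^+}-\phi_a$. Use a cross block $(a^-,a^+)$ with

$$\alpha=\kappa\Gamma^{-(a-a^-)^2}X_{a^-},\qquad\beta=\kappa\Gamma^{-(a-a^-)^2}X_{a^+}.$$

By (16), $\sqrt{\alpha\beta}=\kappa X_a$. Two ordinary rotors $(a,a^\pm)$, with angles $O(X_a)$, then cancel $X_a(Q_{aa}-\kappa Q_{a^-a^+})$ through their first ripple terms.

The cross blocks and ordinary rotors also create nonnegative multiples of the functions $Q_{bb}$. We claim that the total coefficient of $Q_{bb}$ is at most $X_b/2$, if $\Gamma$ is large and then $\epsilon$ is small. The cross blocks contribute an arbitrarily small fraction of $X_b$, by the formulas for $\alpha$ and $\beta$. An ordinary rotor introduced for $a$ contributes $O(X_a^2)$, with a constant independent of $\Gamma$, and only at $b\in\{a,a^-,a^+\}$. For small $\epsilon$, all $X_b$ are at most $1$. Then (16) makes $X_a^2$ an arbitrarily small fraction of $X_{a^\pm}$, and also $X_a^2=o(X_a)$. This proves the claim.

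Fix such a $\Gamma$. For each $b\in\mathcal A$, add a filler that raises this coefficient to exactly $X_b$, so that $X_b/2\le2r^2\le X_b$. All ripple terms now cancel, except for the second terms of the coupled rotors. Those are $O(\epsilon^2)$ multiples of fixed smooth functions.

Only the coupled rotors contribute to $\Pi z$. There is at least one, because every strategy stops at $\max\mathcal A$. The size estimates follow from $\min_{\mathcal A}s_a=s$. ∎

### E. Passing the Test and Meeting the Event Condition

*Proof of Theorem 3 for $\mathcal A\ne\emptyset$.* We add a slow contraction to the motion of Lemma 5. Put $\rho=1-\Theta\epsilon^2$, with $\Theta$ to be fixed. Replace each $\mu$ by $\rho\mu$ in (12) and (13), and each $\omega_k$ by $\rho^k\omega_k$ in (15).

On $[0,1]$, this changes $z$ into $\tilde z=z-\Theta\epsilon^2g$. Here $g=\mu(\phi_av+\phi_bw)$ in a cross block or rotor, and $g=r\phi_a\omega_1$ in a filler. As $\epsilon\to0$, the cross blocks and fillers vanish, and the rotor angles tend to zero. Hence, in real coordinates and uniformly on $[0,1]$,

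$$\frac d{dt}z^Tg\ \longrightarrow\ \sum_{\text{rotors }(a,b)}(4\dot\phi_a+2\dot\phi_b)>0.$$

By Lemma 5, there are constants $k_1,k_2,k_3>0$, independent of $\Theta$ and of small $\epsilon$, such that

$$\frac d{dt}\|\tilde z\|^2+4K\|\Pi\tilde z\|^2\le(k_1-k_2\Theta)\epsilon^2+k_3\Theta^2\epsilon^4.$$

Fix $\Theta=2k_1/k_2$. For small $\epsilon$, the test in (11) holds on $[0,1]$. On $[k,k+1]$, its left side is the same function multiplied by $\rho^{2k}$. The test therefore holds at all times.

It remains to give all jumps the same norm. By (13), the jump of a cross block or rotor at time $k+1$ has norm $\rho^k$ times a number that is $O(\epsilon^{s/2})$ and independent of $k$. Use the same vectors $\omega_k$ in all fillers. The jump of a filler is

$$r\rho^k\big[\rho^2\Lambda_a\omega_{k+2}-\rho(2\Lambda_a-1)\omega_{k+1}+(\Lambda_a-1)\omega_k\big].$$

The squared norm of the whole stacked jump is thus

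$$\rho^{2k}\big(U+U'\omega_k^T\omega_{k+2}\big),\qquad U\asymp U'\asymp\epsilon^s,$$

where $U,U'>0$ do not depend on $k$ or on the vectors $\omega_k$.

Both $\omega_k$ and $\omega_{k+2}$ lie on the unit circle orthogonal to $\omega_{k+1}$. We may therefore choose $\omega_{k+2}$ recursively so that

$$\omega_k^T\omega_{k+2}=(U/U')(\rho^{-2k}-1).$$

The right side stays in $[0,1]$ for $n\asymp\epsilon^{-2}$ steps, and each of these jumps has norm $\sqrt U$.

Multiply the whole motion by $\delta/\sqrt U$. The jumps now have norm $\delta$, and

$$E(0)\asymp\delta^2\epsilon^{-s},\qquad n\asymp(E(0)/\delta^2)^{2/s}.$$

Before scaling, (12), (13) and (15) give $\|\bar y_1-\tilde z\|+\|\Pi\tilde z\|=O(\epsilon^{s/2})$. After scaling, this quantity is $O(\delta)$, so Lemma 4 supplies the attack.

For the homogeneous statement, replace each coupled rotor by an ordinary rotor $(a,a)$ with $\theta=0$. Then $\Pi=0$ and $H_1=H_2$. The uncancelled ripple is the sum of $X_aQ_{aa}$ over the stopping states, and its derivative is $O(\epsilon)$. The same argument with $\rho=1-\Theta\epsilon$ gives $n\asymp\epsilon^{-1}\asymp(E(0)/\delta^2)^{1/s}$. ∎

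## V. Examples

### A. Choice of Observer Poles

Theorems 1 and 3 give the following exact worst-case exponents. The last column assumes an invertible static gain.

| Shared rates $\mathcal A$ | $s(\mathcal A)$ | All networks | Homogeneous networks |
|---|---|---|---|
| none | – | $1$ | – |
| $\{1,3,5\}$ | $1$ | $2$ | $1$ |
| $\{1,2\}$ | $1/2$ | $4$ | $2$ |
| $\{3,4,5,6,7\}$ | $3/7$ | $14/3$ | $7/3$ |
| $\{1,2,\dots,q\}$ | $1/q$ | $2q$ | $q$ |
| $\{1,2,4,\dots,2^{q-1}\}$ | $2^{1-q}$ | $2^q$ | $2^{q-1}$ |

In the last row, the gambler stakes the whole fortune at every step. A designer obtains a linear bound by giving any two observers disjoint spectra.

### B. False Alarms for Harmonic Oscillators

Take the lossless oscillators of [10, Section V-C], with no attack. Since $\sum_i\pi_iu_i=0$, the signal $\pi^Ty$ is a sinusoid of amplitude $\|\sum_i\pi_ix_i(0)\|$. If this amplitude exceeds $\|\pi\|\sqrt{\Omega/\gamma}$, the conclusion of Corollary 1 fails. Under (A1)–(A3), some agent must then violate (4), for every choice of observer gains and of the matrices $P_i$.

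### C. Role of the Hold

Corollary 1 has no analogue under continuous feedback $\bar y=y$. For planar integrators with $H_i=I$, take $\hat x_i=Re^{\mathrm it}$, $y_i=\hat x_i+\dot{\hat x}_i$ and $u_i^a=\dot y_i$. Then (4) holds with equality forever, although the outputs oscillate with arbitrarily large amplitude.

With the hold, the events stop, but the attack itself need not vanish. For scalar agents with $A_i=-1$ and $B_i=C_i=H_i=1$, the stationary run $x_i=u_i^a=2$, $\hat x_i=1$ passes (4).

## VI. Conclusions

Under (A1)–(A3), the passivity test limits the total number of authentications that an undetected attacker can provoke. The worst-case growth of this number with the initial energy is determined exactly by a gambling game on the shared decay rates of the observers.

Sharpness here is over all networks with a given set of shared rates. An individual network may do better, as Theorem 2 shows. The dependence of the constants on $\tau$ has not been optimized, and measurement noise is not modeled. The exact exponent of a given network, and the number of authentications in the defense mode, remain open.
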